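# Exact monosynaptic inference in smoothly varying backgrounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval jitter separates a monosynapse from shared background activity by conditioning on spike counts in fixed intervals. It is exact for background rates that are constant on those intervals. We ask when exact inference survives the replacement of this step function by a smooth one. A recording of duration $D$ is modeled as a circle, and the log background rate is an arbitrary function of bandwidth $B$. The synapse multiplies the postsynaptic rate by a constant gain in short, well-separated windows that follow presynaptic spikes.

We construct a confidence interval for the gain that is valid in finite samples for every such background. It is computed from one differential equation, which moves spikes into the windows while holding the low-frequency content of the spike train fixed. For Poisson firing with bounded log rate, and a presynaptic train without long silences, the interval has the optimal length, of order $D^{-1/2}$, whenever the mean postsynaptic rate exceeds $2B$ by a fixed margin. This threshold is sharp. Below it, no procedure attains that precision uniformly, even if the background modulation is arbitrarily weak. For spline backgrounds the same construction attains it at every firing rate, provided the windows do not start predominantly at the knots.

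## 1 Introduction

A narrow, short-latency peak in a cross-correlogram is widely read as evidence of a monosynaptic connection (Fujisawa et al., 2008; English et al., 2017). The peak must be distinguished from the effect of unobserved input that modulates both neurons. This background can change too quickly to be estimated, because the number of parameters needed to describe it grows in proportion to the number of spikes.

Conditional inference avoids the estimation. Interval jitter conditions on the spike counts in intervals of length $\Delta$ and treats all compatible spike placements as equally likely (Amarasingham et al., 2012). Platkiewicz et al. (2021) built point and interval estimates of a synapse's effect on this hypothesis, and Saccomano et al. (2024) developed them into a causal framework. For Poisson firing, however, the hypothesis says that the background rate is a step function on a grid chosen by the analyst. Platkiewicz et al. regard the steps as a stand-in for a smooth input and support that view with simulations. The obvious way to remove the grid, jittering each spike about its own position, does not give valid tests (Platkiewicz et al., 2017).

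Here we ask whether separation of timescale supports exact and informative inference when the background really is smooth. We take a slow background to be one whose log rate has no frequencies above $B$. The statistic to be held fixed is then the low-pass filtered spike train, and we show that an exact grid-free jitter has no choice in this. Holding it fixed imposes about $2BD$ nonlinear constraints, each involving every spike, so spikes cannot be moved one at a time.

The main result is an explicit collective motion of spikes that respects all these constraints and yields an exact confidence interval for the synaptic gain. Under the Poisson and boundedness conditions of Theorem 1, the interval shrinks at the same rate as if the background were known, as soon as the *time-averaged* firing rate exceeds the Nyquist rate $2B$. No stationarity is required, and the rate may lie below $2B$ for much of the recording. A lower bound shows that the constant 2 cannot be improved by any method.

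## 2 Results

### 2.1 Formulation

Time is the circle $\mathbb R/D\mathbb Z$. We reason conditionally on the presynaptic (reference) train $R$, shifted so that the synaptic lag is zero. Fix a window width $\delta$, and assume throughout that reference spikes are at least $2\delta$ apart. For a postsynaptic (target) train $T$, the synaptic windows and the synchrony count are

$$W=\bigcup_{r\in R}[r,r+\delta),\qquad S=|T\cap W|.$$

Let $K=\lfloor BD\rfloor$, and let $\mathcal V$ be the space of real trigonometric polynomials of period $D$ and degree at most $K$. The coarse description of the target is

$$N(T)=(p_0,\dots,p_K),\qquad p_k=\sum_{t\in T}e^{2\pi ikt/D}.$$

Equivalently, $N(T)$ records $\sum_{t\in T}f(t)$ for all $f\in\mathcal V$. The model is that $T$ has a density

$$e^{wS(T)}\,g(N(T)) \tag{1}$$

with respect to the unit-rate Poisson law. The log gain $w$ is to be inferred, and the function $g\ge0$ is arbitrary. If $\mathcal V$ is replaced by the step functions on a grid and $w=0$, this is the conditional uniformity hypothesis of interval jitter.

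The model contains every Poisson process with rate

$$\lambda(t)=\exp\{b(t)+w\mathbf 1_W(t)\},\qquad b\in\mathcal V. \tag{2}$$

It also contains every mixture of these over $b$, and the law of $b$ may depend on $R$ in any way.

### 2.2 Interval estimation of the gain

We move some target spikes, the *probes*, across window onsets. Other spikes, the *compensators*, move so as to cancel the effect on $N$ without changing $S$.

The tuning consists of numbers $0<d<h<\delta$ and $\gamma>0$, and two functions. The first is a smooth $u:\mathbb R\to[0,1]$ that is positive exactly on $|t|<(h-d)/2$. The second is a Schwartz function $\varphi\ge0$ with $\varphi(0)>0$ and frequencies in $[-\gamma/2,\gamma/2]$. Put $G(t)=\sum_k\varphi(t+kD)/\sum_k\varphi(kD)$.

**Step 1: cells.** Center an *onset cell* of length $h$ on each reference spike. What remains of $W$ and of its complement consists of $2|R|$ arcs. Pack each arc with *ordinary cells* of length $h$, leaving less than $h$ uncovered. The *core* of a cell is the concentric open interval of length $h-d$.

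**Step 2: pilot estimate.** Let $\tau=\min(D^{-1/3},d/2)$. Let $n_-$ and $n_+$ count the target spikes within $\tau$ before and after the end of a window, and set $\tilde w=\log\{(1+n_-)/(1+n_+)\}$. These spikes lie outside all cores.

**Step 3: marking.** Mark spikes independently. A spike at $t$, in a cell with center $a$, is marked with probability $u(t-a)^2$ if the cell is ordinary. In an onset cell the probability is $u(t-a)^2\exp\{-\tilde w\mathbf 1_W(t)-|\tilde w|\}$. A cell is *active* if it holds exactly one marked spike.

**Step 4: compensators.** Let $m=K+\lfloor\gamma D/2\rfloor$. If no onset cell is active, or fewer than $2m+1+\gamma D$ ordinary cells are active, report the interval $\mathbb R$. Otherwise define the trigonometric Lagrange functions

$$\ell_j(t;z)=\prod_{i\ne j}\frac{\sin(\pi(t-z_i)/D)}{\sin(\pi(z_j-z_i)/D)},\qquad z=(z_1,\dots,z_{2m+1}).$$

Select centers $a=(a_1,\dots,a_{2m+1})$ of active ordinary cells, and call the other such centers *spare*. As long as $|\ell_j(\bar a;a)|>2$ for some $j$ and some spare $\bar a$, exchange $a_j$ with $\bar a$. The compensators $z_j$ are the marked spikes in the cells finally selected.

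**Step 5: probes.** Let $\kappa(t)=(\pi/D)\cot(\pi t/D)$ and $H(t)=\sum_{a_i\ne t}\kappa(t-a_i)$. The *cost* of a spare center $\bar a$ is $|H(\bar a)|$ plus its distance to the nearest center of an active onset cell. Keep the cheaper half of the spare centers, rounding up. The probes $y_i$ are the marked spikes in the active onset cells nearest to them. All choices in Steps 4 and 5 follow fixed rules that use only the set of active cells.

**Step 6: flow.** Starting from the observed positions $x=(y,z)$, solve

$$\dot y_i=1,\qquad \dot z_j=v_j(y,z):=-\sum_iG(z_j-y_i)\,\ell_j(y_i;z) \tag{3}$$

in both time directions, until a spike leaves its core. Let $\Phi_sx$ be the solution and $J_s(x)$ the Jacobian determinant of $\Phi_s$. Let $\omega(x)$ be the product, over the moving spikes, of $u(\text{position}-\text{cell center})^2$. Define

$$q_w(s)=\omega(\Phi_sx)J_s(x)e^{(w-\tilde w)S(\Phi_sx)},\qquad U_w(x)=\frac{\int_{s<0}q_w(s)\,ds}{\int q_w(s)\,ds},$$

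and report

$$\mathcal C=\{w:\alpha/2\le U_w(x)\le1-\alpha/2\}.$$

The background is never estimated, and no Markov chain is run.

**Theorem 1.**

(a) *For every duration, reference train and tuning, and every law of the form (1), $\mathcal C$ is an interval and $P(w\in\mathcal C)\ge1-\alpha$.*

(b) *Fix $\lambda_0>2B$ and $M,L<\infty$. There is a tuning, depending only on $B,\delta,\lambda_0,M$, with the following property. For each $\varepsilon>0$ there are $A$ and $D_0$ such that, for $D\ge D_0$,*

$$P\big(\mathcal C\subset[w-AD^{-1/2},\,w+AD^{-1/2}]\big)\ge1-\varepsilon \tag{4}$$

*whenever the following conditions hold:*

- *The target is Poisson with rate (2), where $\sup|b|\le M$ and $|w|\le M$.*
- *Its mean rate satisfies $D^{-1}\int\lambda\ge\lambda_0$.*
- *The reference is nonempty, and its squared interspike intervals sum to at most $LD$.*

The order $D^{-1/2}$ cannot be improved even when $b$ is known, since the squared Hellinger distance between the laws at $w$ and $w'$ is $O(D(w-w')^2)$. Because (4) is uniform, it also holds for random backgrounds that satisfy the conditions.

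### 2.3 The Nyquist rate is necessary

We first show that conditioning on $N$ is forced by exactness and the absence of a grid. Call a resampling rule $T\mapsto T'$ *exact* for a family of rates if it preserves the number of spikes and leaves the Poisson law of every rate in the family invariant.

**Theorem 2.** *Consider a family of positive continuous rates that is closed under time shifts. If the logarithm of some member has a nonzero $k$th Fourier coefficient, then every exact rule satisfies $p_k(T')=p_k(T)$ almost surely.*

In particular, a rule that tolerates a weak sinusoidal modulation of arbitrary phase at each frequency $k/D\le B$ must preserve $N$.

For the lower bound we use a random reference train such that, for constants $\nu$ and $C_R$ independent of $D$ and all square-integrable $\psi$,

$$E\Big(\sum_{r\in R}\psi(r)-\nu\int\psi\Big)^2\le C_R\int\psi^2. \tag{5}$$

An example is a homogeneous Poisson train from which every spike that follows another within $2\delta$ is deleted. Its covariance density is bounded and has finite range, which gives (5). Its waiting times have exponential tails, so it also meets the condition of Theorem 1(b) with probability $1-O(1/L)$.

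**Theorem 3.**

(a) *A test of $w=0$ that has level $\alpha$ throughout model (1) has power at most $\alpha+P(|T|>2K)$ against any absolutely continuous law $P$.*

(b) *Fix $0<\lambda<2B$ and $\eta,A>0$, and let $R$ satisfy (5). Put $\mathcal B=\{b\in\mathcal V:\sup|b-\log\lambda|\le\eta\}$. Suppose that, given $R$, the tests $\phi_D$ have level $\alpha$ for the Poisson laws (2) with $w=0$ and $b\in\mathcal B$. Then*

$$\limsup_{D\to\infty}\ E_R\inf_{b\in\mathcal B}E_{b,\,w=A/\sqrt D}[\phi_D\mid R]\le\alpha.$$

For Poisson targets whose mean rate stays below $2B$ by a fixed margin, $P(|T|>2K)$ is exponentially small in $D$. Part (a) then says that the full model leaves essentially no information about the synapse.

Part (b) shows that the threshold is not an artifact of that model's size. It persists for Poisson firing with arbitrarily weak modulation, and it applies to all tests, conditional or not. An estimator with uniform error $O_P(D^{-1/2})$ would supply a test contradicting it.

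### 2.4 Sparse firing

If a grid is retained, smooth backgrounds can be handled at any firing rate. Let $D$ be a multiple of $\Delta$, and replace $\mathcal V$ by the functions that are polynomials of degree at most $p\ge1$ between the knots $k\Delta$. This space contains all splines of degree $p$ with these knots. Now $N$ consists of the spike count and the first $p$ power sums of spike times in each knot interval.

Replace Steps 4 and 5 as follows. In each knot interval that contains an active onset cell and $p$ active ordinary cells, select one probe and $p$ compensators. Move them by $\dot y=1$ and $\dot z_j=-\ell_j(y;z)$, where $\ell_j$ now denotes the algebraic Lagrange polynomial on those $p$ compensators. Report $\mathbb R$ if no knot interval qualifies.

**Theorem 4.** *For this model, Theorem 1(a) holds unchanged. Fix $M,c_0>0$. With a suitable fixed tuning, (4) holds for all Poisson targets with continuous $b$, $\sup|b|\le M$ and $|w|\le M$, provided at least $c_0D$ reference spikes lie at distance at least $c_0$ from the knots. No further condition on the firing rate is needed.*

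### 2.5 Interval estimation of injected synchrony

When $w\ge0$, the Poisson target (2) is the superposition of a background train of rate $e^b$ and an injected train of rate $(e^w-1)e^b\mathbf 1_W$. Let $\theta$ be the number of injected spikes, the quantity estimated by Platkiewicz et al. (2021). Given $T$, it is binomial with parameters $S$ and $1-e^{-w}$. By Hoeffding's inequality,

$$\Big\{(1-e^{-w'})S+\xi:\ w'\in\mathcal C,\ w'\ge0,\ |\xi|\le\sqrt{S\log(2/\alpha)/2}\Big\}$$

contains $\theta$ with probability at least $1-2\alpha$. Its length is $O_P(\sqrt D)$ under the conditions of Theorem 1(b) or Theorem 4.

## 3 Discussion

### 3.1 The role of the grid

The step-function background combines two idealizations: the rate is locally constant, and its pieces meet at known times. The first can be relaxed to splines without losing exactness or the order of precision. Removing the second, by passing to band-limited backgrounds, has a definite price. There must then be more spikes than background parameters.

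A 10 ms jitter grid has about as many parameters as a bandwidth of 50 Hz, for which the threshold is 100 spikes per second. In sparse recordings with backgrounds this fast, the grid is therefore a substantive assumption. For a target firing at 30 Hz, Theorem 1 covers any bandwidth below 15 Hz.

### 3.2 Alternative methods and related ideas

The exact intervals of Platkiewicz et al. (2021) and Saccomano et al. (2024) require conditional uniformity on a grid. They permit more general synaptic effects than a constant gain, so the present model does not contain theirs. Tilted jitter allows limited rate variation within each interval and protects against the worst case (Amarasingham et al., 2011, Section A.5). Kobayashi et al. (2019), Chen et al. (2023) and Mossel and Sridhar (2026) treat varying backgrounds through correlogram models or Hawkes processes. To our knowledge, none of these gives exact intervals of optimal order for band-limited backgrounds, or determines when such intervals exist.

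Conditional tests on manifolds of fixed moments are studied by Diaconis et al. (2013). The difficulty here is that the number of constraints may be any fixed fraction, below one, of the number of observations.

Several ingredients come from other work:

- Resampling along an orbit with a Jacobian weight is the generalized Gibbs move of Liu and Sabatti (2000).
- Step 4 is the exchange method for approximate Fekete points, or bases of nearly maximal volume (Knuth, 1985). Multiplication by $G$ is the usual localization device of oversampling theory.
- Deducing large fluctuations from a perturbation that barely changes a law follows Chatterjee (2019).
- Theorem 2 is a sufficiency argument in the spirit of Appendix S4 of Platkiewicz et al. (2021).
- The recovery of $n$ points from $\lceil n/2\rceil$ Fourier coefficients, used in Theorem 3(a), is investigated by Kim et al. (2018).
- Theorem 3(b) parallels the relation between conditional scores and efficient scores in mixture models (Lindsay, 1983).

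### 3.3 Limitations

The synapse has a constant gain on a known rectangular window. The periodic boundary is part of the model. As with interval jitter, the null hypothesis does not account for the target's refractoriness.

The procedure is randomized, its exactness refers to the exact solution of (3), and it has not been tested numerically. The constants in the proof deteriorate near the threshold, and we claim optimality only of the order of the length. Theorem 3(b) does not exclude consistent estimation at a slower rate. We do not treat the critical rate $2B$, or sharp thresholds for several separate frequency bands.

## 4 Methods

### 4.1 Preliminary notation

For times, $|t|$ denotes circular distance from zero. Constants $c,C$ may depend on the fixed parameters and the tuning, but not on $D,R,b,w$. Let $\mathcal G$ be the σ-field that records all spikes and marks, except for the positions of the moving spikes within their cores.

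Distinct cores are at least $d$ apart. We use this separation together with

$$|\kappa(t)|\le1/|t|,\qquad|\kappa'(t)|\le\pi^2/(4|t|^2). \tag{6}$$

By Poisson summation, $G$ has degree at most $\lfloor\gamma D/2\rfloor$. Also $G(0)=1$ and, for $D\ge1$, $|G(t)|+|G'(t)|\le C_k(1+|t|)^{-k}$ for every $k$.

An exchange in Step 4 multiplies $\prod_{i<k}|\sin(\pi(a_i-a_k)/D)|$ by $|\ell_j(\bar a;a)|>2$. This product lies between $(2h/D)^{(2m+1)^2}$ and 1, so the step ends after $O(D^2\log D)$ exchanges.

### 4.2 Exact coverage

**Proof of Theorem 1(a).** For $f\in\mathcal V$, the function $t\mapsto f'(t)G(t-y_i)$ has degree at most $m$. Lagrange interpolation at $z$, evaluated at $y_i$, gives

$$f'(y_i)=\sum_jf'(z_j)\,G(z_j-y_i)\,\ell_j(y_i;z).$$

Hence $\sum_if'(y_i)\dot y_i+\sum_jf'(z_j)\dot z_j=0$, and $N$ is constant along (3).

Under the unit-rate Poisson law, condition first on the spikes outside the cores, which fixes $\tilde w$. The marked and unmarked spikes in the cores are then independent Poisson processes. Given $\mathcal G$, the moving spikes are therefore independent, with densities proportional to their marking probabilities. Under (1), their conditional density becomes

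$$P(x)\propto\omega(x)\,e^{(w-\tilde w)S(x)}g(N(x)). \tag{7}$$

Thus $q_w(s)$ is proportional, as a function of $s$, to $P(\Phi_sx)J_s(x)$.

Let $Z(x)=\int P(\Phi_sx)J_s(x)\,ds$. This is almost surely positive and finite, because trajectories last at most $h$ and the field is smooth on the closed product of cores. The chain rule gives $Z(\Phi_sx)=Z(x)/J_s(x)$.

Given $x$, draw $s$ with density proportional to $q_w$. The pair $(x,s)$ has density

$$P(x)P(\Phi_sx)J_s(x)/Z(x).$$

The involution $(x,s)\mapsto(\Phi_sx,-s)$ has absolute Jacobian $J_s(x)$. Substitution shows that it preserves this law, so $\Phi_sx$ has the law of $x$.

Now $U_w(\Phi_sx)$ is the conditional distribution function of $s$, evaluated at $s$. It is therefore uniform on $[0,1]$, and so is $U_w(x)$. Coverage given $\mathcal G$ is exactly $1-\alpha$, unless $\mathbb R$ is reported.

Finally, compensators never cross a window boundary, and probes cross only into windows as $s$ increases. So $S(\Phi_sx)$ is nondecreasing in $s$. It follows that $U_w(x)$ is nonincreasing in $w$, and $\mathcal C$ is an interval. ∎

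### 4.3 The cost of compensation

The next two lemmas are deterministic. They require no regularity in the arrangement of active cells, which is why a condition on the mean rate suffices.

**Lemma 1.** *Summing over all cell centers $t$,*

$$\sum_t\exp\{(h-d/2)|H(t)|\}\le CD.$$

**Proof.** Let $\sigma$ equal $1$ on the selected ordinary cells and $-1$ elsewhere. Its conjugate function is $\tilde\sigma(t)=\pi^{-1}\,\mathrm{p.v.}\!\int\kappa(t-s)\sigma(s)\,ds$. For $t'$ in the core of the cell centered at $t$,

$$\frac{\pi}{2h}\tilde\sigma(t')=\frac1h\sum_i\mathrm{p.v.}\!\int_{a_i-h/2}^{a_i+h/2}\kappa(t'-s)\,ds=H(t)+O(1).$$

Indeed, by (6), a term with $a_i\ne t$ differs from $\kappa(t-a_i)$ by $O(|t-a_i|^{-2})$. A term with $a_i=t$ is bounded, because $t'$ is at least $d/2$ from the ends of its cell.

Zygmund's inequality states that $D^{-1}\int e^{\beta|\tilde\sigma|}\le2/\cos\beta$ for real $\sigma$ with $|\sigma|\le1$ and $0\le\beta<\pi/2$ (Zygmund, 1959, Chapter VII, Theorem 2.11). Take $\beta=(\pi/2)(1-d/(2h))$ and restrict the integral to the cores. ∎

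**Lemma 2.** *Suppose the spare centers kept in Step 5 have cost at most $\Lambda$. Then there are at least $c(\Lambda)D$ probes, and*

$$\sum_j\sup\big(|v_j|^2+\|\nabla_zv_j\|^2\big)\le C(\Lambda)D, \tag{8}$$

*where the suprema are over all positions in the cores.*

**Proof.** At least $\gamma D/2$ spare centers are kept, and one onset cell serves at most $2\Lambda/h+1$ of them. This gives the number of probes.

Fix one probe position $y$, and a spare center $\bar a$ with $|y-\bar a|\le\Lambda+h$ and $|H(\bar a)|\le\Lambda$. By Step 4, $|\ell_j(\bar a;a)|\le2$ for every $j$. We move $\bar a$ to $y$, and then $a$ to $z$.

For each $i$,

$$\log\left|\frac{\sin(\pi(y-a_i)/D)}{\sin(\pi(\bar a-a_i)/D)}\right|=(y-\bar a)\kappa(\bar a-a_i)+O(|\bar a-a_i|^{-2}).$$

This follows from Taylor's formula and (6) when $|\bar a-a_i|>2(\Lambda+h)$. For the remaining $i$, all terms are bounded by separation. Summing over $i\ne j$ gives $(y-\bar a)H(\bar a)+O(1)$. Hence $|\ell_j(y;a)|\le C$.

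For any $z$ in the cores,

$$\partial_{z_i}\log|\ell_j|=\kappa(z_j-z_i)-\kappa(y-z_i)\quad(i\ne j),$$

$$\partial_{z_j}\log|\ell_j|=-\sum_{i\ne j}\kappa(z_j-z_i)=-H(a_j)+O(1).$$

By (6), the derivatives with $i\ne j$ have a bounded sum of squares. Their absolute values sum to at most $C\log(2+r)$, where $r=|y-z_j|$. To see this, use the bound on $\kappa$ when $|z_i-y|\le2r$. Otherwise use the bound on $\kappa'$, which makes the term at most $Cr/|z_i-y|^2$.

Integrate along the segment from $a$ to $z$. Each coordinate moves by at most $(h-d)/2$, so

$$|\ell_j(y;z)|\le C(2+|y-a_j|)^C\,e^{(h-d)|H(a_j)|/2}.$$

Moreover, $\|\nabla_z\ell_j\|\le C(1+|H(a_j)|)\,|\ell_j|$. The decay of $G$ and $G'$ absorbs the polynomial factor and makes the sum over the separated probes converge. Therefore

$$|v_j|+\|\nabla_zv_j\|\le C(1+|H(a_j)|)\,e^{(h-d)|H(a_j)|/2}.$$

The square of the right side is at most $Ce^{(h-d/2)|H(a_j)|}$. Lemma 1 gives (8). ∎

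### 4.4 Length of the interval

**Lemma 3.** *Under the conditions of Theorem 1(b), there is a tuning with the following property. For each $\varepsilon>0$ there is $\Lambda$ such that, for large $D$ and with probability at least $1-\varepsilon$, Step 4 succeeds, $|\tilde w-w|\le D^{-1/4}$, and the kept costs are at most $\Lambda$.*

**Proof.** Cauchy–Schwarz gives $|R|\ge D/L$, and Bernstein's inequality gives $|b'|\le2\pi BM$. The counts $n_\pm$ are thus Poisson with means of order $D\tau$, and $En_-/En_+=e^{w+O(\tau)}$. Hence $\tilde w-w=O_P(D^{-1/3})$.

Set $\gamma=(\lambda_0-2B)/4$. The ordinary cells cover all but $3hD/(2\delta)$ of the circle, and $\lambda(t)\le e^{2M}$. A cell with $\mu$ expected marked spikes is active with probability $\mu e^{-\mu}\ge\mu-\mu^2$. The expected number of active ordinary cells is therefore at least

$$\lambda_0D-\Big[\frac{3he^{2M}}{2\delta}+e^{2M}\Big(1-\frac1h\int u^2\Big)+he^{4M}\Big]D.$$

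Choose $h,d,u$ so that the bracket is at most $\gamma$. The count then has mean at least $(2B+3\gamma)D$ and variance at most $D/h$. Step 4 requires at most $(2B+2\gamma)D+1$ such cells, and these are present with probability tending to one.

Given the spikes outside the cores, and on the event $|\tilde w-w|\le1$, onset cells are active independently with probabilities at least some $q>0$. In particular, one is active with probability tending to one.

Let $\Delta_i$ be the reference interspike intervals, indexed cyclically. Intervals $i$ and $i+k$ occur in that order in the same gap between active onsets only if the $k$ onsets between them are inactive. The expected sum of squares of these gaps is thus at most

$$2\sum_{k\ge0}(1-q)^k\sum_i\Delta_i\Delta_{i+k}\le2LD/q.$$

The distances from all cell centers to their nearest active onsets sum to at most $C$ times this sum of squares. By Lemma 1 and Markov's inequality, the total cost is at most $CD/\varepsilon$ except with probability $\varepsilon/2$. There are at least $\gamma D$ spare centers, and each kept cost is at most twice their mean cost. ∎

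**Proof of Theorem 1(b).** Condition on $\mathcal G$, within the event of Lemma 3, so that Lemma 2 applies. Constants may now depend on $\Lambda$.

By (7), the moving spikes are independent. Compensator $j$ has density $\rho_j\propto u(\cdot-a_j)^2e^b$, whose Fisher information is bounded. A probe has a density of the same form, multiplied by $e^{(w-\tilde w)\mathbf 1_W}$.

We claim that, for $|t|=\beta/\sqrt D$ with $\beta\le1$ and every measurable set $F$ of positions in the cores,

$$P(\Phi_tx\text{ exists and lies in }F)\ge P(x\in F)-C\sqrt\beta. \tag{9}$$

*The probes.* The square root of a probe density is Lipschitz, apart from one jump of size $O(D^{-1/4})$. Its squared $L^2$ distance from its translate by $t$ is at most $C(t^2+D^{-1/2}|t|)$. Squared Hellinger distances are subadditive over products, and there are $O(D)$ probes. The laws of $y$ and $y+t$ therefore differ by at most $C\sqrt\beta$ in total variation.

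*The compensators.* Fix $y$, and put $\rho=\prod_j\rho_j$ and $\Xi_j=\rho_j^{-1}\partial_{z_j}(\rho_jv_j)$. For $j\ne k$, two integrations by parts give

$$E[\Xi_j\Xi_k]=E[\partial_{z_k}v_j\;\partial_{z_j}v_k].$$

Also $E\,\Xi_j^2\le C\sup(|v_j|^2+|\partial_{z_j}v_j|^2)$. By (8), $E(\sum_j\Xi_j)^2\le CD$. Thus, uniformly in $y$,

$$\|\operatorname{div}_z(\rho v)\|_{L^1}\le C\sqrt D.$$

Suppose that $y$ and $y+t$ lie in their cores. Extend $v(y+s,\cdot)$ smoothly, with compact support, beyond the product of compensator cores. Let $z_s$ be its flow and $J_s$ the Jacobian. Since

$$\frac d{ds}\big[\rho(z_s)J_s\big]=\operatorname{div}_z(\rho v)(z_s)\,J_s,$$

a change of variables gives

$$\int\sup_{s\text{ between }0\text{ and }t}\big|\rho(z_s)J_s-\rho(z)\big|\,dz\le C|t|\sqrt D=C\beta.$$

This bounds the total variation distance between the law of $z_t$ and $\rho$. It also bounds the probability that a compensator leaves its core, because $\rho(z_s)=0$ when that happens. Integrating over $y$ and using the bound for the probes proves (9).

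*The interval.* Choose $\beta$ so that $C\sqrt\beta\le\varepsilon$, and take $t=\beta/\sqrt D$. Let $Y$ count the probes lying within $t$ before their onsets. It is a sum of at least $cD$ independent indicators, each with probability at least $ct$. Hence $Y\ge c'\beta\sqrt D$ with probability tending to one.

Apply (9) to $F=\{U_w\le1-\varepsilon\}$, which has probability $1-\varepsilon$. With probability at least $1-2\varepsilon$, the times $s>t$ carry at least a fraction $\varepsilon$ of $\int q_w$. At those times $S(\Phi_sx)\ge S(x)+Y$, whereas $S(\Phi_sx)\le S(x)$ for $s<0$. For every $w'>w$ we conclude that

$$U_{w'}(x)\le\varepsilon^{-1}e^{-(w'-w)Y}.$$

This is below $\alpha/2$ once $w'-w>A/\sqrt D$, for a suitable $A$. The same argument with $-t$ excludes $w'<w-A/\sqrt D$. The total exceptional probability is at most $5\varepsilon+o(1)$, and $\varepsilon$ was arbitrary. ∎

### 4.5 Piecewise polynomial backgrounds

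**Proof of Theorem 4.** On a knot interval, the derivative of $f\in\mathcal V$ has degree at most $p-1$, so interpolation at $p$ nodes reproduces it. The flow therefore preserves $N$, and Section 4.2 applies.

Take $h<c_0$ so small that every knot interval contains $p$ ordinary cells. Markov's polynomial inequality and continuity make $b$ uniformly Lipschitz. Since $|R|\ge c_0D$, the pilot estimate behaves as in Lemma 3.

At least $cD$ knot intervals contain a whole onset cell. Given an accurate pilot, they qualify independently with probabilities bounded below. There are thus at least $c'D$ probes with probability tending to one.

Each velocity depends on only $p+1$ separated points in an interval of length $\Delta$. It is bounded together with its gradient, which gives (8). The proof of Theorem 1(b) now applies unchanged. ∎

### 4.6 Lower bounds

**Proof of Theorem 3(a).** Let $n=|T|\le2K$, and let $e_k$ be the elementary symmetric functions of the numbers $e^{2\pi it/D}$, $t\in T$. Newton's identities determine $e_1,\dots,e_K$ from $N$. Since the numbers have modulus one, $e_{n-k}=e_n\overline{e_k}$.

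For $k=\lfloor n/2\rfloor$, both $e_k$ and $e_{n-k}$ are known, and $e_k\ne0$ almost everywhere. This determines $e_n$, then all remaining coefficients, and hence $T$.

Every absolutely continuous law supported on $\{|T|\le2K\}$ consequently has the form (1) with $w=0$. Apply this to $P$ conditioned on that event. ∎

For part (b), let $\Pi$ be a Poisson process of constant rate $\lambda$ on the line. Write

$$\bar\Pi(\psi)=\sum_{t\in\Pi}\psi(t)-\lambda\int\psi,\qquad \mathcal E(\psi)=e^{-\lambda\int\psi}\prod_{t\in\Pi}(1+\psi(t)).$$

The second expression is the likelihood ratio for the rate $\lambda(1+\psi)$. It satisfies $E[\mathcal E(\psi)\mathcal E(\chi)]=\exp(\lambda\int\psi\chi)$. Its chaos expansion (Last and Penrose, 2017, Chapter 18) shows that, for arguments bounded in $L^2$,

$$\|\mathcal E(\psi)-\mathcal E(\chi)\|_2\le C\|\psi-\chi\|_2,\qquad\|\mathcal E(\psi)-1-\bar\Pi(\psi)\|_2\le C\|\psi\|_2^2. \tag{10}$$

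Let $\mathcal S_B$ denote the real Schwartz functions with frequencies in $[-B,B]$. The following lemma is proved in Appendix S2.

**Lemma 4.** *If $\lambda<2B$ and $\eta>0$, the variables $\mathcal E(e^f-1)$, with $f\in\mathcal S_B$ and $\sup|f|\le\eta/2$, span a dense subspace of the square-integrable functions of $\Pi$.*

**Proof of Theorem 3(b).** We imitate a weak synapse by rare, smooth bumps in the background.

Fix $\varepsilon>0$. By Lemma 4, there are finitely many such functions $f_i$ and real numbers $c_i$ for which

$$Z_a=\bar\Pi(\mathbf 1_{[a,a+\delta)})-\sum_ic_i(\mathcal E_{i,a}-1),\qquad\mathcal E_{i,a}=\mathcal E(e^{f_i(\cdot-a)}-1),$$

satisfies $EZ_a^2\le\varepsilon$ at $a=0$. By stationarity this holds for all $a$. Implied constants below may depend on these choices.

Divide $[0,D)$ into equal blocks of length $l\asymp D^{1/4}$. For a block $I$, let $I^\circ$ be its points at distance at least $\sqrt l$ from the ends. Let $\bar R$ be the counting measure of $R$ minus $\nu$ times Lebesgue measure. On pairs $(i,a)$, define the signed measure

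$$\mu(\{i\}\times da)=c_i\mathbf 1_{I^\circ}(a)\,\bar R(da).$$

Its positive and negative parts $\mu^\pm$ have mass $O(l)$. Put $v=e^{A/\sqrt D}-1$. Independently in each block, add at most one periodized bump $f_i(\cdot-a)$ to the log rate, according to one of two priors:

- Under $w=0$, start from $\log\lambda+\log(1+v\nu\delta)$, and draw the bump from the subprobability measure $v\mu^+$.
- Under $w=A/\sqrt D$, start from $\log\lambda$, and draw it from $v\mu^-$.

The periodized bumps belong to $\mathcal V$. Replacing each by the restriction of $f_i(\cdot-a)$ to its own block changes the log rate by $O(D^{-2})$ uniformly. Both priors are therefore supported on $\mathcal B$ for large $D$. The replacement changes the mixture laws by $o(1)$ in total variation, and makes them products over blocks.

Let $Q_0,Q_1$ be the resulting likelihood ratios on one block, relative to $\Pi$. Put $\psi_0=\nu\delta\mathbf 1_I$, $\psi_1=\mathbf 1_{W\cap I}$, $\mu_0=\mu^+$ and $\mu_1=\mu^-$. Then

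$$Q_k=\mathcal E(v\psi_k)+v\int\Big[\mathcal E\big((1+v\psi_k)e^{f_i(\cdot-a)\mathbf 1_I}-1\big)-\mathcal E(v\psi_k)\Big]d\mu_k.$$

By (10), the bracket is $\mathcal E_{i,a}-1+O(v\sqrt l)$ in $L^2$. Hence

$$Q_k=1+v\bar\Pi(\psi_k)+v\int(\mathcal E_{i,a}-1)\,d\mu_k+O(v^2l^{3/2}).$$

The function $\psi_1-\psi_0-\int_{I^\circ}\mathbf 1_{[a,a+\delta)}\bar R(da)$ is bounded and is supported within $\sqrt l+\delta$ of the ends of $I$. So, again in $L^2$,

$$Q_1-Q_0=v\int_{I^\circ}Z_a\,\bar R(da)+O(vl^{1/4}+v^2l^{3/2}).$$

Apply (5) with $\Pi$ fixed, and then average over $\Pi$. This gives

$$E_RE(Q_1-Q_0)^2\le2C_R\varepsilon v^2l+O(v^2\sqrt l+v^4l^3).$$

The no-bump term alone gives $Q_0\ge(1-Cvl)e^{-\lambda v\nu\delta l}\ge1/2$ for large $D$. Thus $(\sqrt{Q_1}-\sqrt{Q_0})^2\le2(Q_1-Q_0)^2$.

Summing over the $D/l$ blocks bounds the mean squared Hellinger distance by $4C_RA^2\varepsilon+o(1)$. The mean total variation distance between the two mixtures is then at most $2A\sqrt{C_R\varepsilon}+o(1)$. This bounds the excess of the average power over $\alpha$. Let $\varepsilon\to0$. ∎

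## Supporting information

### S1 Appendix: What a grid-free jitter must preserve

**Proof of Theorem 2.** The case $k=0$ holds by definition. Let $T$ be Poisson with a rate $e^b$ in the family. The likelihood ratio of the shifted rate $e^{b(\cdot+s)}$ is

$$L_s(T)=\exp\sum_{t\in T}\{b(t+s)-b(t)\}.$$

Invariance of the original law gives $EL_s(T')^2=EL_s(T)^2<\infty$. Invariance of the shifted law gives $E[L_s(T)L_s(T')]=EL_s(T)^2$. Hence $E(L_s(T)-L_s(T'))^2=0$.

By Fubini's theorem, almost surely $\log L_s(T)=\log L_s(T')$ for almost every $s$. Taking the $k$th Fourier coefficient in $s$ gives $\hat b(k)p_k(T)=\hat b(k)p_k(T')$. ∎

### S2 Appendix: Approximation by slow likelihood ratios

We prove Lemma 4. For an entire function $F$, write $F^*(\zeta)=\overline{F(\bar\zeta)}$. Let $\mathcal D$ be the space of entire functions of exponential type that decay exponentially along the positive imaginary axis. We use two classical facts (Boas, 1954; Levin, 1996):

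- **(F1)** If $F$ and $F^*$ both lie in $\mathcal D$, then $F=0$. This holds because the indicator $h_F$ of a nonzero function of exponential type satisfies $h_F(\pi/2)+h_F(-\pi/2)\ge0$.
- **(F2)** An entire quotient of two functions of exponential type has exponential type.

**Canonical products.** Call a locally finite set $X\subset\mathbb R\setminus\{0\}$ *regular* if its signed counting function, normalized by $n(0)=0$, satisfies $|n(t)-\lambda t|\le C_X|t|^{2/3}$. The Poisson process is almost surely regular. For regular $X$, set

$$F_X(\zeta)=\lim_{r\to\infty}\prod_{t\in X,\,|t|\le r}(1-\zeta/t).$$

The principal value of $\int\log|1-\zeta/t|\,dt$ is $\pi|\operatorname{Im}\zeta|$. Integration by parts therefore gives, for $|\operatorname{Im}\zeta|\ge1$,

$$\big|\log|F_X(\zeta)|-\pi\lambda|\operatorname{Im}\zeta|\big|\le C_X\int\frac{|\zeta|\,dt}{|t|^{1/3}|t-\zeta|}=O(|\zeta|^{3/4}). \tag{11}$$

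The modulus of $F_X$ increases with $|\operatorname{Im}\zeta|$. So $F_X$ has exponential type, and $|F_X(iy)|\ge1$ for real $y$.

Call a regular set *exceptional* if $F_X=E_X+E_X^*$ for some $E_X\in\mathcal D$. By (F1), $E_X$ is unique. The property is measurable, since $\mathcal D$ is a countable union of compact families of entire functions.

**Sets with the same slow statistics are exceptional.** Suppose that distinct regular sets $X,X'$ give the same sum for every $f\in\mathcal S_B$. In the upper half-plane, let $Q=\log(F_X/F_{X'})$. Identifying the sets with their counting measures, we have

$$Q''(\zeta)=-\int\frac{d(X-X')(t)}{(\zeta-t)^2},\qquad\frac1{(\zeta-t)^2}=-4\pi^2\int_0^\infty\xi e^{2\pi i\xi(\zeta-t)}\,d\xi.$$

Choose $\lambda/2<B_1<B_2<B$. Use a smooth cutoff to split the last integral into a part with $\xi\le B_2$ and a part with $\xi\ge B_1$. For $\operatorname{Im}\zeta\ge1$, two integrations by parts bound the second part by

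$$C(1+|\zeta|)^2e^{-2\pi B_1\operatorname{Im}\zeta}/(1+t^2).$$

The first part is smooth and $O(t^{-2})$, with frequencies in $[-B_2,B_2]$. It integrates to zero against $X-X'$. To see this, multiply it by $\chi(\epsilon t)$, where $\chi$ is a band-limited Schwartz function with $\chi(0)=1$, and let $\epsilon\to0$ by dominated convergence.

Integrating the resulting bound on $Q''$ twice along vertical lines gives

$$Q(\zeta)=\alpha_0+\alpha_1\zeta+O\big((1+|\zeta|)^2e^{-2\pi B_1\operatorname{Im}\zeta}\big).$$

By (11), $\operatorname{Re}Q$ grows sublinearly on every ray in the upper half-plane, so $\alpha_1=0$. Put $c=e^{\alpha_0}$. Since $2B_1>\lambda$, (11) shows that $F_X-cF_{X'}\in\mathcal D$.

If $c$ were real, (F1) would force $X=X'$. So $c$ is not real, and $E_X=\bar c(F_X-cF_{X'})/(\bar c-c)$ shows that $X$ is exceptional.

**The Poisson process is not exceptional.** If $X\cup\{s\}$ and $X\cup\{s'\}$ are exceptional for distinct $s,s'\notin X$, then so is $X$, because

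$$sF_{X\cup\{s\}}-s'F_{X\cup\{s'\}}=(s-s')F_X.$$

Thus at most one added point can make a nonexceptional regular set exceptional. By the Mecke formula (Last and Penrose, 2017, Theorem 4.1),

$$E\sum_{t\in\Pi}\mathbf 1\{\Pi\text{ exceptional},\ \Pi\setminus\{t\}\text{ not}\}=\lambda\int P(\Pi\cup\{s\}\text{ exceptional},\ \Pi\text{ not})\,ds=0.$$

It therefore suffices to rule out an exceptional $X$ all of whose one-point deletions are exceptional.

For such a set, uniqueness gives $E_X=(1-\zeta/t)E_{X\setminus\{t\}}$ for every $t\in X$. So $E_X$ vanishes on $X$. By (F2) and $|F_X(iy)|\ge1$, the quotient $V=E_X/F_X$ lies in $\mathcal D$, and $V+V^*=1$. The function $VV^*=V(1-V)$ lies in $\mathcal D$ and equals its own reflection. By (F1) it vanishes, so $V=0$. This contradicts $V+V^*=1$.

**Density.** Choose a countable dense family $f_1,f_2,\dots$ in $\mathcal S_B$, and put $Y_k=\sum_{t\in\Pi}f_k(t)$. Two conditionally independent copies of $\Pi$, given all the $Y_k$, are almost surely regular and have the same slow statistics. By the preceding steps they coincide. Hence $\Pi$ is almost surely a function of $(Y_k)$.

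Suppose a square-integrable function $Z$ of $\Pi$ is orthogonal to all the variables in Lemma 4. For each $k$, the entire function

$$(s_1,\dots,s_k)\mapsto E\Big[Z\exp\sum_{i\le k}s_iY_i\Big]$$

vanishes on a real neighborhood of zero, and hence everywhere. Uniqueness of Fourier transforms gives $E[Z\mid Y_1,\dots,Y_k]=0$. Martingale convergence then gives $Z=0$. ∎
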